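\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^{n-1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sign}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Finite Convergence of a Steepest Descent Algorithm for\\
Ratio Cut Clustering: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relaxed ratio cut problem asks for the minimum of a quotient of two
seminorms on a graph. Bresson, Laurent, Uminsky and von Brecht introduced a
steepest descent algorithm for it, and proved that the accumulation points of
the iterates are critical and form a connected set. We give a short proof of a
stronger statement: after finitely many steps the iterates stop at a critical
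point. The proof combines the usual descent estimate with the pigeonhole
principle. We also work out an example on three vertices.
\end{abstract}

\section{Introduction}

To cluster a graph is to divide its vertices into groups of comparable size
that are joined by little weight. For vertices $V=\{x_1,\ldots,x_n\}$ and
symmetric weights $w_{i,j}\ge 0$, the ratio cut \cite{HK} of a set
$\emptyset\ne S\subsetneq V$ measures the quality of such a division:
$$
\text{RatioCut}(S)=\Big(\frac1{|S|}+\frac1{|S^c|}\Big)
\sum_{x_i\in S}\sum_{x_j\in S^c}w_{i,j}.
$$
With $m(f)$ the mean of $f\in\real^n$, the continuous relaxation of the search
for the best cut is
\begin{align}\label{relax}
&\text{Minimize }\;\;
E(f)=\frac{\frac12\sum_{i,j}w_{i,j}|f_i-f_j|}{\sum_i|f_i-m(f)|}\\
&\text{over non-constant } f\in\real^n.\nonumber
\end{align}

Bresson, Laurent, Uminsky and von Brecht \cite{BLUB} proposed a steepest
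descent algorithm for \eqref{relax}. Their main theorem says that all
accumulation points of the iterates are critical, and that the iterates either
converge or accumulate on a connected set. For the first assertion they show,
in the manner of Meyer \cite{Meyer}, that the set-valued iteration map is
closed. For the second they invoke a theorem of Ostrowski
\cite[Theorem 26.1]{Ostrowski}. Jost, Setzer and Hein \cite{JSH} and Qi, Huang,
Yang and Huang \cite{QHYH} extended both assertions to families of algorithms
that contain this one, and \cite{QHYH} also obtains convergence of the whole
sequence for a class of graph Fourier mode problems. In fractional programming
\cite{BC,ZL}, criticality is obtained more directly, by passing to the limit in
the optimality condition along a convergent subsequence. That shortcut rests on
the closed graph of the subdifferential, and it leaves connectedness to a
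separate argument.

In this work we show that the iterates are eventually constant, which settles
both assertions at once and takes less effort. We keep the descent estimate of
\cite[Lemma 1]{BLUB}, which we derive again below, and replace the study of
accumulation points by one application of the pigeonhole principle. We need no
convergent subsequence of iterates, no closedness or continuity of the
iteration or of the subdifferentials, no estimate for the projection onto the
sphere, and no theorem on connectedness. What we use instead is that the
numerator in \eqref{relax} is piecewise linear. The argument therefore does not
cover the general convex numerators of \cite{JSH,QHYH}.

The idea that piecewise linearity forces finite convergence is classical for
the proximal point algorithm \cite{Rock76,Ferris} and for polyhedral
difference-of-convex programs \cite{PL}. Finite convergence is also known for
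some other graph cut iterations \cite{SY}. The closest result of this kind that
we know is due to Chen, Pan and Qi \cite[Corollary 3.4]{CPQ}. They use a
Kurdyka--{\L}ojasiewicz inequality with exponent zero to show that a different
scheme, the manifold proximal point algorithm for the support function of a
polytope on the sphere, stops in finitely many steps. We are not aware of an
earlier proof of finite convergence for the algorithm of \cite{BLUB}. None of
the results above is used in our proof.

\subsection{The Continuous Relaxation}

As in \cite{BLUB}, the graph is assumed connected. Write $E=T/B$, where
$$
T(f)=\frac12\sum_{i,j}w_{i,j}|f_i-f_j|
\qquad\text{and}\qquad
B(f)=\sum_i|f_i-m(f)|.
$$
These are seminorms on $\real^n$, and each vanishes exactly on the constant
functions. Hence $E$ is well defined, positive and invariant under scaling on
$$
\F=\{f\in\real^n:\ m(f)=0,\ f\ne0\}.
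$$

\subsection{The Explicit-Implicit Scheme}

Fix $c>0$ and $f^0\in\F$. The algorithm of \cite{BLUB} takes an explicit step
in $B$, then an implicit step in $T$, and then returns to the Euclidean unit
sphere $\Sn$. With $\lambda_k=E(f^k)$, it reads
\begin{align}
g^k&=f^k+c\,v^k,\qquad v^k\in\partial B(f^k),\label{explicit}\\
h^k&=\arg\min_u\Big\{T(u)+\frac{\lambda_k}{2c}\|u-g^k\|_2^2\Big\},
\label{implicit}\\
f^{k+1}&=h^k/\|h^k\|_2.\label{project}
\end{align}
The subgradient $v^k$ may be chosen freely at every step. In section 2 we prove
that each such sequence $\{f^k\}$ reaches a critical point of $E$ and stays
there. In section 3 we follow the iterates by hand on a small graph.

\section{Convergence}

We use two standard facts about subgradients. First, if $J$ is $T$ or $B$ and
$p\in\partial J(f)$, then
\begin{equation}\label{euler}
\langle p,f\rangle=J(f)
\qquad\text{and}\qquad
\langle p,u\rangle\le J(u)\quad\text{for all }u\in\real^n.
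\end{equation}
Indeed, putting $u=0$ and $u=2f$ in $J(u)\ge J(f)+\langle p,u-f\rangle$ gives
the equality, and the inequality follows. Taking $u=\pm(1,\ldots,1)$ in
\eqref{euler} shows that $p$ has mean zero. Letting $u$ range over $\Sn$ shows
that $\|p\|_2$ is bounded independently of $f$.

Second, the subdifferential of a finite sum of real-valued convex functions on
$\real^n$ is the sum of their subdifferentials \cite[Theorem 23.8]{Rock70}.
With $e_1,\ldots,e_n$ the standard basis and $\sign(0)=[-1,1]$, this gives
\begin{equation}\label{finite}
\partial T(f)=\frac12\sum_{i,j}w_{i,j}\,\sign(f_i-f_j)\,(e_i-e_j).
\end{equation}
The right side depends only on the signs of the differences $f_i-f_j$. So
\emph{there are only finitely many distinct sets $\partial T(f)$}.

\subsection{Estimates}

We measure the $k$th step by the residual
$$
r^k=\frac{\lambda_k}{c}\,(h^k-f^k).
$$
The optimality condition for the strongly convex problem \eqref{implicit} says
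that $z^k=\frac{\lambda_k}{c}(g^k-h^k)$ lies in $\partial T(h^k)$. By
\eqref{explicit}, it takes the form
\begin{equation}\label{opt}
r^k=\lambda_k v^k-z^k,\qquad v^k\in\partial B(f^k),\quad z^k\in\partial T(h^k).
\end{equation}

\begin{lemma}[One step]\label{step}
If $f^k\in\F$, then
\begin{equation}\label{key}
\langle r^k,u\rangle\le\lambda_k B(u)-T(u)
\qquad\text{whenever }\ \partial T(u)=\partial T(h^k).
\end{equation}
Moreover $h^k,f^{k+1}\in\F$, and
\begin{equation}\label{descent}
c\,\|r^k\|_2^2\le B(\lambda_k h^k)\,(\lambda_k-\lambda_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}
If $\partial T(u)=\partial T(h^k)$ then $z^k\in\partial T(u)$, so \eqref{euler}
gives $\langle z^k,u\rangle=T(u)$ and $\langle v^k,u\rangle\le B(u)$. With
\eqref{opt}, this proves \eqref{key}. In the same way,
$\langle v^k,f^k\rangle=B(f^k)$ and $\langle z^k,f^k\rangle\le T(f^k)$, so
$$
\langle r^k,f^k\rangle\ge\lambda_kB(f^k)-T(f^k)=0.
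$$
Subtracting this from \eqref{key} with $u=h^k$, we obtain
\begin{equation}\label{descent0}
\frac{c}{\lambda_k}\|r^k\|_2^2=\langle r^k,h^k-f^k\rangle
\le\lambda_kB(h^k)-T(h^k).
\end{equation}
If $h^k$ were zero, \eqref{descent0} would give $r^k=0$ and hence $f^k=0$,
which is excluded. Also $h^k=f^k+cv^k-cz^k/\lambda_k$ has mean zero, because
each term does. Thus $h^k$ and $f^{k+1}$ lie in $\F$. Finally
$E(h^k)=E(f^{k+1})$, so $T(h^k)=\lambda_{k+1}B(h^k)$ and \eqref{descent0}
becomes \eqref{descent}.
\end{proof}

\begin{lemma}[The residuals vanish]\label{vanish}
The energies $\lambda_k$ are non-increasing, with a limit $\lambda_*\ge0$, and
$r^k\to0$.
\end{lemma}

\begin{proof}
By induction, Lemma \ref{step} applies for every $k$. Since
$B(\lambda_kh^k)>0$, \eqref{descent} gives $0<\lambda_{k+1}\le\lambda_k$, so
the energies converge. The subgradients in \eqref{opt} are bounded. Hence $r^k$
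is bounded, and so is $\lambda_kh^k=\lambda_kf^k+c\,r^k$. The right side of
\eqref{descent} therefore tends to zero.
\end{proof}

\subsection{Proof of convergence}

\begin{definition}[Critical points, as in \cite{BLUB}]
A function $f\in\F$ is a critical point of $E$ if $z=E(f)\,v$ for some
$z\in\partial T(f)$ and $v\in\partial B(f)$.
\end{definition}

So far we have used \eqref{key} only with $u=h^k$. We now hold $u$ fixed at one
iterate and let $k$ grow. The two numbered assertions below make up Theorem 1
of \cite{BLUB}.

\begin{theorem}[Finite convergence]\label{main}
Let $c>0$ and $f^0\in\F$, and let $\{f^k\}$ satisfy
\eqref{explicit}--\eqref{project}. Then there is a critical point $f^*\in\Sn$
of $E$ such that $f^k=f^*$ for all large $k$. In particular:
\begin{enumerate}
\item every accumulation point of $\{f^k\}$ is critical;
\item the sequence converges, and its accumulation points form the connected
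subset $\{f^*\}$ of $\Sn$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{finite} and the pigeonhole principle, there is an index $\ell\ge0$
such that $\partial T(h^k)=\partial T(h^\ell)$ for infinitely many $k$. For
these $k$, \eqref{key} gives
$$
\langle r^k,h^\ell\rangle\le\lambda_kB(h^\ell)-T(h^\ell)
=(\lambda_k-\lambda_{\ell+1})\,B(h^\ell).
$$
Let $k\to\infty$. Since $r^k\to0$ and $B(h^\ell)>0$, we find
$\lambda_{\ell+1}\le\lambda_*$. But the energies decrease to $\lambda_*$, so
$\lambda_k=\lambda_*$ for all $k>\ell$.

By \eqref{descent}, for all $k>\ell$ we now have $r^k=0$, that is, $h^k=f^k$.
As $f^k\in\Sn$ for $k\ge1$, it follows that $f^{k+1}=f^k$. Call the common
value $f^*$. For $k>\ell$, \eqref{opt} reads $z^k=E(f^*)\,v^k$ with
$z^k\in\partial T(f^*)$ and $v^k\in\partial B(f^*)$. Thus $f^*$ is critical.
\end{proof}

\section{An Example}

Theorem \ref{main} does not bound the number of steps. The following example,
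which plays no part in the proof, shows that no bound can depend on the graph
alone.

Take the path on three vertices, so that $T(f)=|f_1-f_2|+|f_2-f_3|$. Put
$a=(1,1,-2)$ and $b=(1,-1,0)$, and consider the unit vectors
$$
f=s\,(a+tb),\qquad 0\le t<1,\qquad s=(6+2t^2)^{-1/2}.
$$
At such a point $E(f)=(3+t)/4$, $\partial B(f)=\{\frac23a\}$ and
$\partial T(f)=\frac12a+(\sign(t)-\frac12)\,b$. Let $\mu=2c/(3+t)$ and
$x_+=\max(x,0)$. The implicit step from $f$ produces
$$
h=\big(s+\tfrac23c-\mu\big)\,a+(st-\mu)_+\,b,
$$
since this $h$ satisfies \eqref{opt} with
$z=\frac12a+\frac12\min(1,st/\mu)\,b$. The next iterate therefore has the same
form, with parameter $t'=(st-\mu)_+/(s+\frac23c-\mu)$. From
$\frac12c<\mu\le\frac23c$ and $2<1/s<3$ we get
$$
t-2c\le t'\le(t-c)_+.
$$
Starting from $t_0\in(0,1)$, the algorithm thus stops at $a/\sqrt6$, which
represents the optimal cut $S=\{x_1,x_2\}$. It needs at least $t_0/(2c)$ and at
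most $\lceil t_0/c\rceil$ steps.

\end{document}
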